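\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tO}{\tilde O}
\newcommand{\FF}{\mathbb F}
\newcommand{\TD}{\mathrm{TD}}
\title{Sharper Lower Bounds for Structured OMv, APSP, and Triangle Detection via Vertex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the lower bounds of Abboud, Akmal, Safier, and Wallheimer for inputs of bounded VC-dimension. Their reductions cover an arbitrary input by many structured inputs of the same size. Ours split the vertices of the input and produce one slightly larger structured input, so the loss scales with the true exponent of the unrestricted problem.

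Let $\theta\le2$ be the exponent of the amortized query time of Online Matrix-Vector Multiplication (OMv) with polynomial preprocessing, and let $\theta_d$ be the same exponent for VC-dimension at most $d$. For every $d\ge2$ we prove $\theta_d\ge(1-\beta_d/2)\theta$, where the earlier reduction gives $\theta_d\ge\theta-\alpha_d$. Here $\beta_d\le\alpha_d$, strictly unless $d\in\{2,4\}$, and both are $1/d+O(1/d^2)$. Under the OMv Conjecture, the lower bound for dimension three rises from $n^{5/2-o(1)}$ to $n^{18/7-o(1)}$, and for large $d$ the exponent rises by $\Theta(1/d^4)$. If instead $\theta<2$, the leading term of the loss drops from $1/d$ to $\theta/(2d)$.

For graphs of large constant distance VC-dimension $d$, the known loss was $O(1/d)$ with an unspecified constant. Under the Boolean Matrix Multiplication (BMM) Conjecture, we show that combinatorial algorithms need $n^{3-3/d-O(1/d^2)}$ time for Triangle Detection and $n^{3-6/d-O(1/d^2)}$ time for unweighted APSP. We complement the first bound with a combinatorial $\tO(n^{3-2/d})$-time algorithm.
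\end{abstract}

\section{Introduction}

Many conditional lower bounds for graph algorithms start from OMv or from Triangle Detection. Both problems have faster combinatorial algorithms when the input is structured, and a natural goal is to determine how much each kind of structure is worth. This paper concerns bounded VC-dimension.

\paragraph{VC-dimension and OMv.}
In OMv we preprocess an $n\times n$ Boolean matrix $M$ in polynomial time. We then receive $n$ vectors $v$, and must report each Boolean product $Mv$ before the next vector arrives. The OMv Conjecture~\cite{HKNS} says that no randomized algorithm answers the queries in $O(n^{3-\varepsilon})$ total time for any $\varepsilon>0$.

When $M$ has VC-dimension at most $d$, Anand, van den Brand, and McCarty~\cite{ABM} achieve $\tO(n^{3-1/d})$ time. Abboud, Akmal, Safier, and Wallheimer~\cite{AASW} proved that this promise saves a factor of at most $\tO(n^{\alpha_d})$ over unrestricted OMv, where $\alpha_d=1/d+O(1/d^2)$. Their \emph{filtering} reduction intersects $M$ with $\tO(n^{\alpha_d})$ random relabelings of a graph all of whose subgraphs have low VC-dimension. It is tight for $d=2$ under the OMv Conjecture, and they leave the gap for $d\ge3$ as their main open problem.

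\paragraph{Distance VC-dimension.}
The distance VC-dimension of a graph is the VC-dimension of its family of closed balls. Abboud et al.\ also showed that bounding it by $d$ makes Triangle Detection and unweighted All-Pairs Shortest Paths (APSP) easier than unrestricted Triangle Detection by a factor of at most $n^{O(1/d)}$. The loss in their exponent is about $6K/d$, where the constant $K$ accumulates over many gadget compositions and is not computed.

All of these losses are the same whether the unrestricted problem needs cubic time or much less. We therefore ask:
\begin{quote}
\emph{Can an arbitrary instance be encoded in bounded VC-dimension with a smaller loss?}
\end{quote}

\subsection{Overview of Results}

We answer this positively for all three problems, in two ways. First, each of our reductions outputs a single instance, which turns the additive loss in the exponent into a multiplicative one. Second, we improve the ingredients: we use denser filters for OMv, including an algebraic one for $d=3$, and more economical gadgets for the distance problems.

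We do not close the gap for OMv. Under the OMv Conjecture, the upper and lower exponents still differ by $\Theta(1/d^2)$.

\subsection{Results in More Detail}

\subsubsection{Online Matrix-Vector Multiplication}

Set $\beta_2=1/2$, $\beta_3=3/7$, $\beta_4=1/3$, and for $d\ge5$,
\begin{equation}\label{eq:beta}
\beta_d=\min\left\{\frac{d^2+5d+2}{d^3+2d^2+3d},\ \frac{d^3+3d^2+14d+6}{d^4+d^3+5d^2+11d}\right\}.
\end{equation}
We write $\alpha_d$ for the best exponent that follows from~\cite{AASW}, including the refinements there for small $d$. Thus $\alpha_2=\alpha_3=1/2$ and $\alpha_4=1/3$. We have $\beta_d<\alpha_d$ for $d=3$ and for all $d\ge5$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$. For all large $n$ there is $N=\Theta(n^{1-\beta_d/2}/\sqrt{\log n})$ such that OMv on an arbitrary $N\times N$ matrix reduces to OMv on a single $n\times n$ matrix of VC-dimension at most $d$. Each query becomes one query, with $O(n)$ overhead.

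The new matrix is built in $O(n^2)$ time after a setup that depends only on $n$ and $d$. The setup takes expected polynomial time, and expected $\tO(n^2)$ time if $d\le4$.
\end{theorem}

Let $\theta\in[1,2]$ be the exponent of the optimal amortized query time for OMv with polynomial preprocessing, and let $\theta_d$ be this exponent for VC-dimension at most $d$. Section~\ref{sec:prelim} has the precise definition. Filtering gives $\theta_d\ge\theta-\alpha_d$.

\begin{corollary}\label{cor:theta}
For every $d\ge2$, we have $\theta_d\ge\theta-\frac{\theta}{2}\,\beta_d$.
\end{corollary}

This is strictly stronger, except when $\theta=2$ and $d\in\{2,4\}$, where the bounds agree. If $\theta<2$, the loss is below $1/d$ for all large $d$. As another example, a quadratic-time algorithm for VC-dimension two would give $\theta\le4/3$, whereas filtering gives $\theta\le3/2$.

\begin{corollary}\label{cor:conj}
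Assuming the OMv Conjecture, for every $d\ge2$, OMv on matrices of VC-dimension at most $d$ requires $n^{3-\beta_d-o(1)}$ time, even after polynomial preprocessing.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
VC-dimension $d$ & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
Lower bound of~\cite{AASW} & 2.5 & 2.5 & 2.667 & 2.708 & 2.766 & 2.806\\
Corollary~\ref{cor:conj} & 2.5 & \textbf{2.571} & 2.667 & \textbf{2.726} & \textbf{2.778} & \textbf{2.814}\\
Upper bound of~\cite{ABM} & 2.5 & 2.667 & 2.75 & 2.8 & 2.833 & 2.857\\
\bottomrule
\end{tabular}
\caption{Rounded exponents for OMv. The lower bounds assume the OMv Conjecture.}
\end{table}

The main theorem of~\cite{AASW} is stated in terms of $T_{\mathrm{OMv}}$, the optimal time for preprocessing and $n$ queries together. In that model the setup has to be accounted for.

\begin{corollary}\label{cor:total}
OMv on matrices of VC-dimension at most $3$ requires total time $\tilde\Omega(T_{\mathrm{OMv}}/n^{3/7})$. For $d\ge5$ the bound $\tilde\Omega(T_{\mathrm{OMv}}/n^{\beta_d})$ holds if input-independent polynomial-time precomputation is not charged.
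\end{corollary}

The distance VC-dimension of a square matrix is the VC-dimension of the rows of all its Boolean powers $M^0,M^1,\dots$. All three corollaries hold for this parameter too, with the same $\beta_d$. The previous loss was $\alpha_{d-2}$.

\subsubsection{Distance VC-Dimension}

Let $\tau_{\TD}$ be the exponent of randomized Triangle Detection. Let $\tau_{\TD}(d)$ and $\tau_{\mathrm{APSP}}(d)$ be the exponents of Triangle Detection and of APSP on unweighted undirected graphs of distance VC-dimension at most $d$.

\begin{theorem}\label{thm:td}
There is an absolute constant $C$ such that, for all sufficiently large $d$,
\[
\max\{2,\tau_{\TD}(d)\}\ge\Bigl(1-\frac1{d-C}\Bigr)\tau_{\TD}.
\]
\end{theorem}

\begin{theorem}\label{thm:apsp}
For every integer $a\ge2$, we have $\tau_{\mathrm{APSP}}(2a+10)\ge(1-1/a)\,\tau_{\TD}$.
\end{theorem}

Both theorems also hold when all exponents are taken over combinatorial algorithms. The BMM Conjecture says that $\tau_{\TD}=3$ for that class.

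\begin{corollary}
Assume the BMM Conjecture. On graphs of distance VC-dimension at most $d$, for large constant $d$, combinatorial algorithms require $n^{3-3/d-O(1/d^2)}$ time for Triangle Detection and $n^{3-6/d-O(1/d^2)}$ time for APSP. Already for $d=18$, they require $n^{9/4-o(1)}$ time for APSP.
\end{corollary}

The coefficient of $1/d$ for Triangle Detection cannot be lowered below $2$.

\begin{proposition}\label{prop:ub}
For $d\ge2$, a randomized combinatorial algorithm solves Triangle Detection in $\tO(n^{3-2/d})$ time on graphs of distance VC-dimension at most $d$.
\end{proposition}

\subsection{Technical Overview}

\paragraph{Splitting rows and columns.}
A filter with $e$ edges can store $e$ independent bits. We group its rows into about $\sqrt e$ classes, and likewise its columns, so that every row class is joined to every column class. Each entry of a dense matrix is then stored on one edge between the corresponding classes.

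\paragraph{Dimension three.}
We take the incidence graph of an affine plane in characteristic two and factor out an additive subgroup $U$. Every $4$-cycle of the quotient yields an element of $U$, and four shattered columns yield two equal products of three such elements. We choose $U$ so that these products factor uniquely, which forces two of the rows to coincide.

\paragraph{Lifts and sparse shortcuts.}
For the graph problems, we replace every vertex by $L$ copies and every edge by a random perfect matching. A triangle survives with constant probability. We then add shortcuts to make the large balls simple. The shortcuts of~\cite{AASW} use bipartite complements, so sparse and co-sparse neighborhoods both occur, and each kind can supply half the patterns on a shattered set. For Triangle Detection we avoid this factor of two. The $L$ copies of a vertex partition the next part of the lifted host graph, so they can route one another's non-edges through sparse neighborhoods.

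\subsection{Related Work}

Filters, and the use of complements, co-matchings, and hubs as shortcuts, come from~\cite{AASW}. For $d\ge5$ our filters are the deletion-method graphs of Alon, Moran, and Yehudayoff~\cite{AMY} and of Janzer and Pohoata~\cite{JP}. Abboud et al.\ mention these graphs but set them aside because they are slow to build. We only observe that polynomial preprocessing can pay for them.

For $d=3$, the densest published filter we know of has $\Omega(n^{23/15})$ edges~\cite{AMY}, and ours has $\Omega(n^{11/7})$. It combines two known ingredients. One is the quotient construction for $K_{2,t}$-free graphs due to F\"uredi~\cite{Fur}, in an additive form as in Lazebnik and Mubayi~\cite{LM}. The other is the Sidon space $\{u+u^2\gamma\}$ of Roth, Raviv, and Tamo~\cite{RRT}.

Partitions with an edge between every two classes are studied in~\cite{HKRS}, and random lifts were introduced by Amit and Linial~\cite{AL}. Proposition~\ref{prop:ub} uses Welzl's low-crossing trees~\cite{Wel}, which give $n^{3-1/d}$-type algorithms in~\cite{ABM,BDPST}. We apply them to both factors of a matrix product.

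\section{Preliminaries}\label{sec:prelim}

The \emph{trace} of a set on $S$ is its intersection with $S$. A family \emph{shatters} $S$ if every subset of $S$ is the trace of a member, and its VC-dimension is the largest size of a shattered set. For a matrix, the family consists of the supports of its rows. We identify a Boolean matrix with a bipartite graph between rows and columns. In a graph, $N(u)$ is the open neighborhood of $u$, and $N_r[u]$ is the closed ball of radius $r$.

Algorithms must be correct with probability at least $2/3$, and for OMv this applies to the whole query sequence. A majority vote over $O(\log n)$ copies makes the error inverse polynomial.

\begin{definition}[Amortized Query Exponent]
The exponent $\theta$ is the infimum of all $c$ for which there are $k\ge1$ and an algorithm that answers $\lfloor n^k\rfloor$ online queries to any $n\times n$ matrix in $O(n^{k+c})$ time, preprocessing included. Restricting to VC-dimension at most $d$ defines $\theta_d$.
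\end{definition}

We use three standard facts, ignoring logarithmic factors.
\begin{enumerate}
\item The value of $k$ can be increased freely, by restarting the algorithm.
\item An algorithm with polynomial preprocessing that answers $n$ queries in $O(n^{1+c})$ time gives an exponent of at most $c$. Indeed, we can undo its changes to memory after every $n$ queries.
\item The OMv Conjecture implies $\theta=2$. Otherwise take $c<2$ and cut an $m\times m$ matrix into blocks of side $n=\lceil m^{1/k}\rceil$. Then $m$ queries take $\tO((m/n)^2\,m\,n^c)=m^{3-\Omega(1)}$ time.
\end{enumerate}

\begin{lemma}[Janson's Inequality, see {\cite[Chapter 8]{AS}}]\label{lem:janson}
Let $R$ contain each element of a finite set independently, and let $A_1,\dots,A_m$ be fixed subsets. Let $\mu=\sum_i\Pr[A_i\subseteq R]$, and let $\Lambda$ be the sum of $\Pr[A_i\cup A_j\subseteq R]$ over all $i<j$ with $A_i\cap A_j\ne\emptyset$. Then $R$ contains no $A_i$ with probability at most $e^{-\mu+\Lambda}$.
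\end{lemma}

\section{Lower Bounds for OMv in Matrices of Bounded VC-Dimension}

In this section we prove Theorem~\ref{thm:main} and its corollaries. We give the reduction for a general filter, and then construct the filters.

\begin{definition}[Filter]
A bipartite graph is a \emph{$d$-filter} if it does not contain a set $S$ of $d+1$ columns together with distinct rows $r_T$, one for every $T\subseteq S$ with $|T|\ge2$, such that $r_T$ is adjacent to all of $T$.
\end{definition}

Every subgraph of a $d$-filter has VC-dimension at most $d$. This stays true after adding rows with at most one nonzero entry.

\subsection{Splitting a Matrix into a Filter}

\begin{lemma}[OMv Reductions from Filters]\label{lem:split}
Fix $\beta\in(0,1)$ and $c>0$, and let $n$ be large. Suppose we are given an $n\times n$ $d$-filter $F$ with $e\ge cn^{2-\beta}$ edges and maximum degree $\Delta=O(n^{1-\beta})$. Let
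\[
N=\Bigl\lfloor\sqrt{cn^{2-\beta}/(6\ln n)}\Bigr\rfloor.
\]
After an expected $O(n^2)$-time setup, every $N\times N$ matrix $M$ can be turned in $O(n^2)$ time into a subgraph $\widehat M$ of $F$ such that a query to $M$ costs one query to $\widehat M$ and $O(n)$ further time.
\end{lemma}

\begin{proof}
Give each row and each column of $F$ an independent uniform color in $[N]$. Fix $i,j\in[N]$. Apply Lemma~\ref{lem:janson} to the edges of $F$, with $R$ consisting of the rows of color $i$ and the columns of color $j$. We have $\mu=e/N^2\ge6\ln n$. At most $e\Delta$ pairs of edges share a vertex, and $\Delta=o(N)$, so
\[
\Lambda\le e\Delta/N^3=\mu\Delta/N\le\mu/2.
\]
Hence an edge with colors $(i,j)$ is missing with probability at most $n^{-3}$. With probability at least $1-1/n$, all $N^2$ color pairs occur. We repeat until they do, and select one edge for each pair.

Let $\widehat M$ equal $M[i,j]$ at the edge selected for $(i,j)$, and $0$ elsewhere. Given a query $v$, let $\widehat v$ equal $v[j]$ on every column of color $j$. Then
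\[
\bigvee_{\text{rows $r$ of color $i$}}(\widehat M\widehat v)[r]
=\bigvee_{j\in[N]}\bigl(M[i,j]\wedge v[j]\bigr)=(Mv)[i].\qedhere
\]
\end{proof}

\subsection{A Filter for Dimension Three}

Let $s$ be a power of two and $\mathbb K=\FF_{s^4}$. Choose $\gamma\in\mathbb K$ of degree four over $\FF_s$, and put
\[
U=\{u+u^2\gamma\mid u\in\FF_s\}.
\]
Squaring is additive, so $U$ is an additive subgroup of $\mathbb K$ of order $s$. The next lemma follows the argument of~\cite{RRT}.

\begin{lemma}[Unique Factorization]\label{lem:sidon}
If $a_1a_2a_3=b_1b_2b_3$ with all six factors in $U\setminus\{0\}$, then $a_1\in\{b_1,b_2,b_3\}$.
\end{lemma}

\begin{proof}
Write $a_i=u_i+u_i^2\gamma$ and $b_i=v_i+v_i^2\gamma$. The cubics $\prod_i(u_i+u_i^2Z)$ and $\prod_i(v_i+v_i^2Z)$ in $\FF_s[Z]$ agree at $\gamma$, which has degree four. So they are equal. Their roots are the $1/u_i$ and the $1/v_i$ respectively, and hence $u_1=v_i$ for some $i$.
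\end{proof}

Let $F_3$ be the bipartite graph whose rows and columns are each indexed by $\mathbb K\times(\mathbb K/U)$. A column $(x,\sigma)$ is adjacent to a row $(y,\rho)$ when
\begin{equation}\label{eq:adj}
xy+U=\sigma+\rho\quad\text{in }\mathbb K/U.
\end{equation}
Each side has $s^7$ vertices, and every degree is $s^4$.

\begin{lemma}\label{lem:three}
The graph $F_3$ is a $3$-filter.
\end{lemma}

\begin{proof}
By~\eqref{eq:adj}, two distinct vertices with a common neighbor have different first coordinates. Consider a $4$-cycle whose columns have first coordinates $x,x'$ and whose rows have first coordinates $y,y'$. Adding its four equations gives
\begin{equation}\label{eq:cycle}
(x+x')(y+y')\in U\setminus\{0\}.
\end{equation}

Suppose there are distinct columns $c_0,\dots,c_3$ and distinct rows $r,r_0,\dots,r_3$ such that $r$ is adjacent to all four columns and $r_i$ is adjacent to $c_j$ whenever $j\ne i$. Denote the first coordinates of $c_i,r,r_i$ by $x_i,y,y_i$, and set $z_i=y+y_i$. The $x_i$ are distinct. Any two of the five rows share a column, so the $z_i$ are distinct too.

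Let $(b,i,j,k)$ be any ordering of $\{0,1,2,3\}$. For distinct $\ell,m\in\{i,j,k\}$, put $u_{\ell m}=z_\ell(x_m+x_b)$. Applying~\eqref{eq:cycle} to the rows $r,r_\ell$ and the columns $c_m,c_b$ shows that $u_{\ell m}\in U\setminus\{0\}$. Moreover,
\[
u_{ij}\,u_{jk}\,u_{ki}=u_{ik}\,u_{kj}\,u_{ji}.
\]
We have $u_{ij}\ne u_{ik}$ because $x_j\ne x_k$, and $u_{ij}\ne u_{kj}$ because $z_i\ne z_k$. Lemma~\ref{lem:sidon} therefore gives $u_{ij}=u_{ji}$. Taking $(i,j)=(2,3)$, first with $b=0$ and then with $b=1$, we obtain
\[
z_2(x_3+x_0)=z_3(x_2+x_0),\qquad z_2(x_3+x_1)=z_3(x_2+x_1).
\]
Their sum is $z_2(x_0+x_1)=z_3(x_0+x_1)$. Thus $z_2=z_3$, a contradiction.
\end{proof}

\subsection{Completing the Reduction}

\begin{lemma}[Filter Construction]\label{lem:filters}
For $d\ge2$ and large $n$, there is an $n\times n$ $d$-filter with $\Omega(n^{2-\beta_d})$ edges and maximum degree $O(n^{1-\beta_d})$. It can be built in expected polynomial time, and in $\tO(n^2)$ time if $d\le4$.
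\end{lemma}

\begin{proof}
For $d\le4$, we take the largest graph of the following kind that fits, and add isolated vertices. In each case adjacency can be tested in polylogarithmic time.
\begin{itemize}
\item For $d=2$, use the incidence graph of the points and non-vertical lines of $\FF_p^2$. It is $K_{2,2}$-free, while the rows of a pair and of the full triple would form a $K_{2,2}$.
\item For $d=3$, use $F_3$.
\item For $d=4$, use the bipartite double cover of Brown's graph~\cite{Bro}. For an odd prime $p$, it is $K_{3,3}$-free and $(p^2-p)$-regular, with $p^3$ vertices on each side. It is a $4$-filter because a triple has four supersets in a five-element set.
\end{itemize}

For $d\ge5$ we follow~\cite{AMY,JP}. Put $D=d+1$ and let $t\in\{2,3\}$. Let $H$ have $D$ columns and, for every set $T$ of at least $D-t$ columns, one row with neighborhood $T$. Every $H$-free graph is a $d$-filter. The numbers of vertices and edges of $H$ are
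\[
v=D+\sum_{i=0}^t\binom Di,\qquad w=\sum_{i=0}^t(D-i)\binom Di.
\]
The two fractions in~\eqref{eq:beta} are the values of $(v-2)/(w-1)$ for $t=2$ and $t=3$. Choose $t$ attaining the minimum. (For comparison, $\alpha_d$ is the smaller value of $v/w$.)

Include each of the $n^2$ possible edges independently with probability $p=n^{-\beta_d}/2$. The expected number of copies of $H$ is at most $n^vp^w=2^{1-w}n^2p$. By the Markov and Chernoff bounds, with probability at least $1/2$ there are at most $n^2p/4$ copies, at least $n^2p/2$ edges, and no degree above $2np$. We list the copies in $O(n^v)$ time and resample until these conditions hold. Then we delete one edge from each copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:split} to the filter of Lemma~\ref{lem:filters}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:theta}, \ref{cor:conj}, and \ref{cor:total}]
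Let $\lambda=1-\beta_d/2$. Suppose that $\lfloor n^k\rfloor$ queries to a matrix of VC-dimension at most $d$ take $O(n^{k+c})$ time, where necessarily $c\ge1$. By the first fact in Section~\ref{sec:prelim}, we may assume that $k$ is large enough for this time to cover the setup. Given an $N\times N$ matrix, pad it with zeros and apply Theorem~\ref{thm:main} with $N^{1/\lambda}\le n\le\tO(N^{1/\lambda})$. This answers $\lfloor N^{k/\lambda}\rfloor$ queries in $\tO(N^{k/\lambda+c/\lambda})$ time. Hence $\theta\le\theta_d/\lambda$, which is Corollary~\ref{cor:theta}. The other two facts now give Corollary~\ref{cor:conj}.

For Corollary~\ref{cor:total}, cut an $n\times n$ matrix into $\lceil n/N\rceil^2=\tO(n^{\beta_d})$ blocks of side $N$, and apply Theorem~\ref{thm:main} to each. The overhead per block is $O(n^2)$, which is at most the time of the structured algorithm up to a constant. The setup is run once, and for $d=3$ it takes $\tO(n^2)$ time.

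Finally, for distance VC-dimension, replace $\widehat M$ by $\left(\begin{smallmatrix}0&\widehat M\\0&0\end{smallmatrix}\right)$. The square of this matrix is zero, so its other powers contribute only rows with at most one nonzero entry. Since $\widehat M$ lies in a $d$-filter, the distance VC-dimension is at most $d$.
\end{proof}

\section{Triangle Detection and APSP in Bounded Distance VC-Dimension}

We first analyze random lifts. We then add one set of shortcuts for Triangle Detection and another for APSP.

\subsection{Random Lifts}

By taking three copies of the vertex set, we may assume that the input $G$ to Triangle Detection is tripartite, with parts $V_0,V_1,V_2$ of size $N$. Indices are read modulo $3$. Fix an integer $a\ge2$, and set
\[
L=\lceil N^{1/(a-1)}\rceil,\qquad X_i=V_i\times[L].
\]
We call $\{v\}\times[L]$ the \emph{fiber} of $v$. Let $F$ be the graph on $X_0\cup X_1\cup X_2$ that has an independent uniformly random perfect matching between the fibers of every two vertices from different parts. Let $\widetilde G\subseteq F$ keep only the matchings that correspond to edges of $G$. Both graphs have $3NL=O(N^{a/(a-1)})$ vertices.

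\begin{claim}[Preserving Triangles]\label{cl:lift}
If $G$ is triangle-free, then so is $\widetilde G$. Otherwise $\widetilde G$ has a triangle with probability at least $1/2$.
\end{claim}

\begin{proof}
Triangles of $\widetilde G$ project to triangles of $G$. Conversely, the three matchings along a triangle of $G$ compose to a uniform permutation of $[L]$. It has a fixed point with probability at least $1/2$.
\end{proof}

Call a vertex of $F$ \emph{heavy} for a set $S$ if it has more than $a$ neighbors in $S$. Call $F$ \emph{$D$-good} if every set of at most $D$ vertices has at most $(a+1)D$ heavy vertices.

\begin{lemma}\label{lem:good}
For every constant $D$, the graph $F$ is $D$-good with probability $1-O(1/L)$.
\end{lemma}

\begin{proof}
If $F$ is not $D$-good, then some set $S$ of size $D$ has $t=aD+1$ heavy vertices outside $S$. These give $m=(a+1)t$ distinct edges. Any $m$ prescribed pairs are all edges with probability at most $(L-m)^{-m}$. Since $F$ has at most $3L^a$ vertices, a union bound gives $O(L^{a(D+t)-(a+1)t})=O(1/L)$.
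\end{proof}

\subsection{Sparse Shortcuts and Triangle Detection}

For each $i$, let $Q_i=\{q_x\mid x\in X_i\}$ be a copy of $X_i$, and let $P_i=X_i\sqcup Q_i$. For $x\in X_i$ define
\[
Y(x)=N^{\widetilde G}(x)\cap X_{i+1},\qquad
Y(q_x)=\bigl(N^F(x)\setminus N^{\widetilde G}(x)\bigr)\cap X_{i+1}.
\]
Let $P_i'=\{u'\mid u\in P_i\}$ be a copy of $P_i$. Let $\pi$ map each of $x,q_x,x',q_x'$ to $x$. We say that $u$ lies \emph{over} $v$ if $\pi(u)$ is in the fiber of $v$. Since $F$ consists of perfect matchings, we have the following property.
\begin{itemize}
\item[$(*)$] For every $v\in V_i$ and $y\in X_{i+1}$, exactly one $u\in P_i$ over $v$ satisfies $y\in Y(u)$.
\end{itemize}

\begin{definition}[Sparse Shortcut Construction]
Let $W_i=\{w_v\mid v\in V_i\}$. The graph $T$ has the twelve \emph{classes} $X_i,Q_i,P_i',W_i$ and the following edges.
\begin{itemize}
\item[(E1)] For $u\in P_i$, both $u$ and $u'$ are joined to all of $Y(u)$.
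\item[(E2)] For distinct $u,z\in P_i$ over the same vertex, $u$ is joined to $z'$.
\item[(E3)] For $v\in V_i$, the vertex $w_v$ is joined to the vertices of $P_i$ over $v$ and to the vertices of $P_i'$ not over $v$.
\end{itemize}
Call two classes \emph{linked} if one of these rules can place an edge between them. For every unlinked pair of classes, including each class paired with itself, $T$ also has a \emph{hub} adjacent to all vertices of the two classes.
\end{definition}

There are at most $78$ hubs, and $T$ has $O(NL)$ vertices. It induces $\widetilde G$ on $X_0\cup X_1\cup X_2$. The map $\pi$ sends (E1) edges to edges of $F$.

\begin{claim}\label{cl:tri}
The graphs $T$ and $\widetilde G$ have the same triangles.
\end{claim}

\begin{proof}
We repeatedly delete vertices whose neighborhoods are independent. This applies first to the hubs. It then applies to each $w_v$, because (E2) only joins vertices over the same vertex of $G$. The remaining neighbors of $u'\in P_i'$ are $Y(u)$ and the vertices $z\ne u$ of $P_i$ over the same vertex as $u$. This set is independent by $(*)$. After that, the neighbors of $q_x\in Q_i$ all lie in $X_{i+1}$. Deleting these vertices too leaves $\widetilde G$.
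\end{proof}

\begin{claim}\label{cl:dist}
Any two non-hub vertices of $T$ are at distance at most two, except possibly for pairs $\{u,u'\}$.
\end{claim}

\begin{proof}
Hubs handle the unlinked pairs of classes. Three cases remain.

Let $u\in P_i$ lie over $v$, and let $y\in X_{i+1}$. By $(*)$, we have $y\in Y(z)$ for some $z\in P_i$ over $v$. If $z=u$, then $y$ is adjacent to $u$ and $u'$. Otherwise we have the paths $u,z',y$ and $u',z,y$.

Let $u,z\in P_i$ be distinct, with $u$ over $v$. Then $u$ and $z'$ are adjacent if $z$ lies over $v$, and have the common neighbor $w_v$ otherwise.

Finally, let $v\in V_i$ and $u\in P_i$, and choose $z\ne u$ in $P_i$ over the same vertex as $u$. If that vertex is $v$, we have the edge $w_vu$ and the path $w_v,z,u'$. If not, we have the edge $w_vu'$ and the path $w_v,z',u$.
\end{proof}

\begin{lemma}[Distance VC-Dimension of $T$]\label{lem:tvc}
There is an absolute constant $C$ such that, for all sufficiently large $a$, if $F$ is $(a+4)$-good then $T$ has distance VC-dimension at most $a+C$.
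\end{lemma}

\begin{proof}
All implicit constants in this proof are independent of $a$. There are $O(1)$ balls of radius at most two centered at hubs. By (E3) and Claim~\ref{cl:dist}, every other ball contains at most one vertex of $W_i$ or misses at most one. A shattered $k$-subset of $W_i$ thus satisfies $2^k\le2k+O(1)$, so $k=O(1)$.

Suppose that the balls shatter more than $a+C$ vertices, with $C$ large. After discarding hubs and the sets $W_i$, we can choose a shattered set $S\subseteq\bigcup_i(P_i\cup P_i')$ of size $D=a+4$. Say that a vertex of $G$ is \emph{used} if an element of $S$ lies over it. Call a ball \emph{plain} if it is $N_1[u]$ for some $u\in\bigcup_i(P_i\cup P_i')$ over an unused vertex.

\smallskip\noindent\emph{The other balls have $O(D^2)$ traces on $S$.}
Balls of radius zero give at most $D+1$ traces. Apart from $O(1)$ balls centered at hubs, every ball of radius at least two misses at most one element of $S$, by Claim~\ref{cl:dist}. If $v\in V_i$ is unused, the trace of $N_1[w_v]$ is $S\cap P_i'$, so the balls $N_1[w_v]$ give at most $D+3$ traces.

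It remains to consider $N_1[u]$ with $u$ over one of the at most $D$ used vertices $v\in V_i$. Every vertex of $F$ has at most one neighbor in the fiber of $v$. So at most $8D$ vertices $u$ over $v$ have $\pi(u)$ in $\pi(S)$ or adjacent in $F$ to $\pi(S)$. For any other $u$ over $v$, the trace consists of the elements of $S\cap P_i'$ over $v$ if $u\in P_i$, and of the elements of $S\cap P_i$ over $v$ if $u\in P_i'$. This gives at most $8D+2$ traces for each used $v$.

\smallskip\noindent\emph{The map $\pi$ is injective on $S$.}
A plain ball reaches $S$ only through (E1) edges. The (E1) neighbors of any vertex within $\{x,q_x,x',q_x'\}$ form one of the sets
\[
\emptyset,\qquad\{x\},\qquad\{x,x'\},\qquad\{q_x,q_x'\}.
\]
These sets shatter no pair. If two elements of $S$ had the same image, the plain balls would therefore miss at least $2^{D-2}$ subsets of $S$. For large $a$, this exceeds the $O(D^2)$ other traces.

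\smallskip\noindent\emph{Counting large traces.}
Suppose a plain ball $N_1[u]$ has a trace of size $D-3=a+1$. By injectivity, $\pi(u)$ is heavy for $\pi(S)$. Since $F$ is $D$-good, there are at most $4(a+1)D$ such vertices $u$. All subsets of size $D-3$ are traces, so $\binom D3=O(D^2)$. This is false for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
Take $a=d-C$. Build $T$, which has $n=O(N^{a/(a-1)})$ vertices, in $O(n^2)$ time. Run the structured algorithm on $T$, stopping it at its time bound. By Lemmas~\ref{lem:good} and~\ref{lem:tvc}, the promise holds with probability $1-o(1)$. By Claims~\ref{cl:lift} and~\ref{cl:tri}, a constant number of trials, each with small constant error, decides whether $G$ has a triangle. Hence $\tau_{\TD}\le\frac a{a-1}\max\{2,\tau_{\TD}(d)\}$. The reduction is combinatorial.
\end{proof}

\subsection{APSP}

Here the shortcuts may create triangles, so a smaller construction suffices. The graph $\widehat G$ has six classes: $X_0,X_1,X_2,Q_1,\{h_1\},\{h_2\}$. Its edges are as follows.
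\begin{itemize}
\item Keep the edges of $\widetilde G$ that have an endpoint in $X_0$.
\item Join each $q_x\in Q_1$ to $x$ and to every $y\in X_2$ with $xy\notin E(\widetilde G)$.
\item For $i\in\{1,2\}$, join $h_i$ to $X_0\cup Q_1\cup X_i$. Also join $h_1$ to $h_2$.
\end{itemize}

Paths through $h_1$ and $h_2$ show that the diameter is at most three, and that only pairs in $X_1\times X_2$ can be at distance three. Let $x\in X_1$ and $y\in X_2$. If $xy\notin E(\widetilde G)$, then $q_x$ is a common neighbor. If $xy\in E(\widetilde G)$, then every common neighbor lies in $X_0$, so
\begin{equation}\label{eq:test}
\operatorname{dist}_{\widehat G}(x,y)=2\iff xy\text{ lies in a triangle of }\widetilde G.
\end{equation}

\begin{lemma}[Distance VC-Dimension of $\widehat G$]\label{lem:avc}
If $a\ge2$ and $F$ is $(2a+11)$-good, then $\widehat G$ has distance VC-dimension at most $2a+10$.
\end{lemma}

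\begin{proof}
We write each ball as the symmetric difference of a union of classes and a \emph{correction}. The correction is a single vertex at most for radius zero. The other balls that need one are listed below, with neighborhoods taken in $\widetilde G$.
\begin{center}
\begin{tabular}{ll}
\toprule
Ball & Correction\\
\midrule
$N_1[u]$, $u\in X_0$ & $\{u\}\cup N(u)$\\
$N_1[x]$, $x\in X_1$ & $\{x,q_x\}\cup(N(x)\cap X_0)$\\
$N_1[q_x]$, $x\in X_1$ & $\{x,q_x\}\cup(N(x)\cap X_2)$\\
$N_1[y]$, $y\in X_2$ & $\{y\}\cup(N(y)\cap X_0)\cup\{q_x\mid x\in N(y)\cap X_1\}$\\
$N_2[u]$, $u\in X_1\cup X_2$ & a subset of $N(u)$\\
\bottomrule
\end{tabular}
\end{center}
For a ball centered at $u$, the map $\pi$ sends all but at most two vertices of the correction injectively into $N^F(\pi(u))$.

Suppose that a set $S$ of size $D=2a+11$ is shattered. A correction contains at most $a+2$ elements of $S$ unless $\pi(u)$ is heavy for $\pi(S\setminus\{h_1,h_2\})$. Each heavy vertex accounts for at most three balls in the table. So all but at most $3(a+1)D$ traces are within Hamming distance $a+2$ of the trace of a union of classes.

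Call a subset of $S$ \emph{balanced} if it takes $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$ elements from every class that meets $S$ in $m$ elements. Its distance from the trace of any union of classes is at least $(D-6)/2>a+2$. Each class offers at least $2^{\lceil m/2\rceil}$ choices, so there are at least $2^{a+6}$ balanced subsets. But $2^{a+6}>3(a+1)(2a+11)$ for all $a\ge2$, so one of them is not a trace. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apsp}]
Build $\widehat G$, which has $n=O(N^{a/(a-1)})$ vertices, and run the structured APSP algorithm up to its time bound. Then test~\eqref{eq:test} for every edge of $\widetilde G$ between $X_1$ and $X_2$. By Lemmas~\ref{lem:good} and~\ref{lem:avc}, the promise holds with probability $1-o(1)$. By Claim~\ref{cl:lift}, a constant number of trials, each with small constant error, decides whether $G$ has a triangle. The overhead is $O(n^2)$, which is the size of the APSP output. Hence $\tau_{\TD}\le\frac a{a-1}\,\tau_{\mathrm{APSP}}(2a+10)$. This reduction is also combinatorial.
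\end{proof}

\subsection{An Upper Bound for Triangle Detection}

We use the following result~\cite[Theorems 3.6 and 3.7]{ABM}. Given an $n\times m$ Boolean matrix of VC-dimension at most $d$, with $m\le n$, a randomized $\tO(nm)$-time algorithm finds a spanning tree on its rows of total Hamming length $\tO(mn^{1-1/d})$.

\begin{proof}[Proof of Proposition~\ref{prop:ub}]
Let $A$ be the adjacency matrix. The rows of $B=A+I$ are balls, so $B$ has VC-dimension at most $d$. It suffices to compute $B^2=A^2+2A+I$ over the integers. By symmetry, $B^2=\sum_b bb^{\mathsf T}$, where $b$ ranges over the columns of $B$.

Find the tree for the columns not yet processed, and list the rows in depth-first order. Consecutive rows have total Hamming distance at most twice the length of the tree. So at least half of these columns $b$ are unions of $\tO(n^{1-1/d})$ intervals in this order. For each of them, $bb^{\mathsf T}$ is a disjoint union of $\tO(n^{2-2/d})$ rectangles when both axes use this order. Record each rectangle by four signed corner updates, and recover their sum by two-dimensional prefix sums in $O(n^2)$ time. After $O(\log n)$ rounds all columns are processed, in total time $\tO(n^2+n^{3-2/d})$.
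\end{proof}

\section{Conclusion}

We showed that VC-dimension $d$ lowers the amortized query exponent of OMv by at most a $\beta_d/2$ fraction. Under the OMv Conjecture, the gap at $d=3$ shrinks from $1/6$ to $2/21$, while a gap of order $1/d^2$ remains for large $d$. We end with three questions.
\begin{itemize}
\item For large $d$, are there $d$-filters polynomially denser than those from the deletion method?
\item Under the BMM Conjecture, the best combinatorial saving for Triangle Detection lies between $2/d$ and $(3+o(1))/d$. What is the right constant?
\item Does APSP have a quadratic-time combinatorial algorithm at distance VC-dimension $4$, as asked in~\cite{AASW}? Our superquadratic bound starts at dimension $18$.
\end{itemize}

\end{document}
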